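# A Dichotomy for the Agreement of Multi-Dividing Ontology Functions Learned From Two Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Multi-dividing ontology learning orders $k$ rates by maximizing a sum of AUCs, with a penalty of weight $\lambda\ge0$ on the AUC gap between two groups. One of its aims is that independent samples should give nearly the same function. We determine when this is compatible with near-optimality over every VC-major class and every distribution. The groups have equal weight, and learners may leave the class and assign random scores. Without shared randomness, the aim is attainable if and only if $k\le3$ and $\lambda=0$. In that case, for a class of dimension $\Gamma\ge2$, small $\varepsilon,\gamma$ and confidence $3/4$, two runs need $\Theta(\Gamma\varepsilon^{-2}\gamma^{-2})$ samples to be $\varepsilon$-optimal and $\gamma$-close. Under the logistic relaxation, ordinary real-valued functions suffice, with polynomially many samples. In every other case, a class of dimension at most three limits the worst-case probability of agreement to $O(\gamma+\varepsilon^{1/3})$, for every learner and every sample size. A shared seed restores agreement. For such fixed $k,\lambda$ and $\gamma\le\varepsilon^{1/3}$, the seed length needed for the worst class is $\Theta(\log(1/\varepsilon))$.

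**INDEX TERMS** Ontology, multi-dividing ontology learning, multipartite ranking, AUC, replicability.

## I. INTRODUCTION TO ONTOLOGY LEARNING

An ontology arranges the concepts of a field as the vertices of a graph. Ontology learning assigns a score to each vertex, and concepts are then compared through their scores. When the graph is a tree, its $k$ main branches are treated as ordered rates, and the score is trained to put each rate above the later ones. This is the multi-dividing framework, known in statistics as multipartite ranking. A learned function can serve as a common description of a field only if another team, using its own data, would obtain about the same function.

Zhu and Hua [1] put forward this requirement. They divided each rate into two groups, penalized the AUC gap between the groups, and bounded the excess risk of the empirical maximizer over a VC-major class. Vogel *et al.* [2] proved the corresponding bound for two rates. These bounds show that two learned functions have similar *values*. They leave open whether the *functions* can be close, which is the question settled here.

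Agreement between runs has been studied for other learning tasks. Impagliazzo *et al.* [3] introduced replicable algorithms, which return identical outputs when they share their random bits. Bun *et al.* [4] related this notion to privacy, and it follows that even thresholds cannot be learned in this way. Hopkins *et al.* [5] obtained approximate agreement for classification over any VC class, using shared randomness. Chase *et al.* [6] and Dixon *et al.* [7] used topological arguments to limit exact agreement without shared randomness. Soloff *et al.* [8] proved that bagging stabilizes any bounded predictor.

For a convex loss, averaging gives approximate agreement at no cost in accuracy. The AUC is not concave in the scores, so that argument does not apply. We prove the following.

- With at most three rates and no penalty, agreement is possible without shared randomness, and we find the optimal sample size at constant confidence (Theorem 1).
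- In the same case, ordinary real-valued functions suffice under the logistic relaxation proposed in [1] (Theorem 2).
- With four or more rates, or with any positive penalty, no sample size guarantees agreement without shared randomness (Theorem 3).
- For all $k$ and $\lambda$, a short shared seed restores agreement. Its length depends neither on the class nor on the required closeness (Theorem 4).

To our knowledge, the obstruction in Theorem 3 is new. Unlike those of [6], [7], it persists when the outputs need only be close, may lie outside the class, and may assign random scores.

## II. SETTING OF ONTOLOGY ALGORITHM

### A. MULTI-DIVIDING CRITERION AND ITS RELAXATION

Let $V$ be a measurable space of vertices and let $k\ge2$. A *label* $(a,z)$ consists of a rate $a\in\{1,\dots,k\}$ and a group $z\in\{0,1\}$. Each label has an unknown distribution $D_a^z$ on $V$, and $D$ denotes their collection. The groups have equal weight, and we put
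$$D_a=\tfrac12(D_a^0+D_a^1),\qquad \mu=\frac1k\sum_aD_a .$$
A sample of size $n$ consists of $n$ independent draws from each of the $2k$ distributions.

An *ontology function* is a measurable map $f:V\times(0,1)\to\mathbb R$. Whenever a vertex $v$ is scored, it receives $f(v,u)$ with a fresh uniform $u$. We call $f$ *ordinary* if it does not depend on $u$. Set
$$\pi_f(v,v')=\mathbb P\{f(v,u)>f(v',u')\}+\tfrac12\mathbb P\{f(v,u)=f(v',u')\}.$$
The function $\pi_f-\frac12$ is antisymmetric. With $A_f(P,Q)=\iint\pi_f\,dP\,dQ$, define
$$\mathrm{AUC}(f)=\sum_{a<b}A_f(D_a,D_b),\qquad \mathrm{AUC}^z(f)=\sum_{a<b}A_f(D_a^z,D_b^z).$$
The criterion of [1] is
$$R_\lambda(f)=\mathrm{AUC}(f)-\lambda\,|\mathrm{AUC}^0(f)-\mathrm{AUC}^1(f)|. \tag{1}$$

The relaxation proposed in [1] replaces comparisons by the logistic function $\sigma(x)=1/(1+e^{-x})$. It is a special case of (1). For ordinary $f$, put $f^\sigma(v,u)=f(v)-\log\log(1/u)$. A difference of independent Gumbel variables is logistic, so $\pi_{f^\sigma}(v,v')=\sigma(f(v)-f(v'))$. Thus $R_\lambda(f^\sigma)$ is the relaxed criterion of $f$.

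### B. AGREEMENT OF TWO RUNS

Let $\mathcal F$ be a VC-major class of ordinary functions. This means that its family $\mathcal C$ of level sets $\{f>t\}$ has finite VC-dimension $\Gamma$. We assume $\Gamma\ge1$. Any ontology function $f$ with $R_\lambda(f)\ge\sup_{\mathcal F}R_\lambda-\varepsilon$ is called *$\varepsilon$-optimal*. Closeness is measured by
$$d(f,g)=\iint|\pi_f-\pi_g|\,d\mu\,d\mu .$$
For ordinary functions this is the Kendall distance between the two rankings.

A learner with an $s$-bit seed maps a sample, a seed in $\{0,1\}^s$ and private random coins to an ontology function. It is *seedless* if $s=0$. It may depend on $\mathcal F$ and on all parameters, but not on $D$. Two runs use independent samples, independent private coins and the same uniform seed. They **$(\varepsilon,\gamma)$-agree** if both outputs are $\varepsilon$-optimal and their distance is at most $\gamma$.

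Random scores, or the relaxation, remove a trivial obstacle. If $V$ has two vertices, an accurate seedless learner with ordinary outputs must, by continuity, rank the first vertex strictly higher with probability $1/2$ under some distribution.

Throughout, $\varepsilon,\gamma,\delta\in(0,1)$, and $C,c$ are positive absolute constants that may change between occurrences. As usual, suprema over $\mathcal F$ and choices of empirical maximizers are assumed measurable. The Kolmogorov distance is the supremum distance between distribution functions. We use three standard facts.

**(T1)** If $\hat P$ is the empirical measure of $m$ independent draws from $P$ and $|w|\le1$ is fixed, then $\mathbb E\sup_{S\in\mathcal C}|\int_Sw\,d(\hat P-P)|\le C\sqrt{\Gamma/m}$ [9].

**(T2)** The Kolmogorov distance between a law on $\mathbb R$ and the empirical law of $N$ independent draws exceeds $t$ with probability at most $2e^{-2Nt^2}$ [10].

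**(T3)** If the laws of independent real variables $Y,Y'$ change by $\kappa,\kappa'$ in Kolmogorov distance, then $\mathbb P\{Y>Y'\}+\frac12\mathbb P\{Y=Y'\}$ changes by at most $\kappa+\kappa'$. To see this, change one law at a time and condition on the other variable.

## III. THEORETICAL ANALYSIS OF TWO-SAMPLE AGREEMENT

The *vertexwise mixture* of $g_1,\dots,g_N$ picks an index uniformly, afresh for every vertex that it scores. The following lemma is a form of the variance reduction behind bagging [5], [8].

*Lemma 1:* Let $g_1,\dots,g_N$ be independent and identically distributed random ontology functions, with vertexwise mixture $g$. Let $g_\infty$ be a nonrandom ontology function whose score law at each vertex is the expected score law of $g_1$. Let $\kappa(v)$ be the Kolmogorov distance between the score laws of $g$ and $g_\infty$ at $v$. Then
$$d(g,g_\infty)\le2\int\kappa\,d\mu,\qquad \mathbb P\Big\{\int\kappa\,d\mu>t\Big\}\le3e^{-Nt^2}.$$

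*Proof of Lemma 1.* The first bound follows from (T3). For fixed $v$, the scores $g_i(v,u_i)$ are independent draws from the score law of $g_\infty$. Given $g_1,\dots,g_N$, their empirical law has expectation equal to the score law of $g$. Hence (T2) and Jensen's inequality give
$$\mathbb Ee^{N\kappa(v)^2}\le1+\int_1^\infty2x^{-2}dx=3.$$
Apply Jensen's inequality in $v$, and then Markov's inequality. □

Mixing therefore always brings two runs close. The issue is whether accuracy survives it.

### A. AT MOST THREE RATES

*Theorem 1:* Let $k\in\{2,3\}$ and $\lambda=0$, and let $\mathcal F$ be any VC-major class of dimension $\Gamma$.

(a) There is a deterministic learner with $n\le C\Gamma\varepsilon^{-2}\gamma^{-2}\log(2/\delta)$ whose two runs $(\varepsilon,\gamma)$-agree with probability at least $1-\delta$ under every $D$.

(b) Let $\Gamma\ge2$ and $\varepsilon,\gamma\le c$. If the runs of a seedless learner $(\varepsilon,\gamma)$-agree with probability at least $3/4$ under every $D$, then $n\ge c\,\Gamma\varepsilon^{-2}\gamma^{-2}$.

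*Proof of Theorem 1.* For $k=2$ put $P=D_1$ and $Q=D_2$. For $k=3$ put $P=\frac12(D_1+D_2)$ and $Q=\frac12(D_2+D_3)$. This reduction underlies the optimal three-class score of Uematsu and Lee [11]. Let $\nu=\frac12(P+Q)$, and define the rank function $\rho_f(v)=\int\pi_f(v,v')\,\nu(dv')$. Antisymmetry gives
$$\mathrm{AUC}(f)=\tfrac12\tbinom k2+(k-1)^2B(f),\qquad B(f):=A_f(P,Q)-\tfrac12=\int\rho_f\,d(P-Q). \tag{2}$$
Write $B^*=\sup_{\mathcal F}B$.

(a) Split the sample into $N$ batches of size $m$. Let $\Delta_i$ be the largest deviation between empirical and true probabilities in batch $i$, over all labels and all sets of $\mathcal C$. Let $f_i\in\mathcal F$ maximize the empirical AUC of that batch. By (T1) and (T3),
$$\mathbb E\Delta_i\le C\sqrt{\Gamma/m},\qquad B(f_i)\ge B^*-4\Delta_i. \tag{3}$$
Let $\hat H_i$ be the distribution function of $f_i$ under the batch's empirical version of $\nu$, and put
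$$g_i(v,u)=(1-u)\hat H_i(f_i(v)-)+u\hat H_i(f_i(v)).$$
The learner outputs the vertexwise mixture $g$ of $g_1,\dots,g_N$.

Replacing $\hat H_i$ by the true distribution function changes $g_i$ by at most $\Delta_i$. The resulting score is uniform under $\nu$, and its mean at $v$ is $\rho_{f_i}(v)$. Hence
$$|\mathbb E_ug_i(v,u)-\rho_{f_i}(v)|\le\Delta_i, \tag{4}$$
and the law of $g$ under $\nu$ is within Kolmogorov distance $\bar\Delta=N^{-1}\sum_i\Delta_i$ of the uniform law. The latter fact gives $|\rho_g(v)-\mathbb E_ug(v,u)|\le\bar\Delta$. So $\rho_g$ is uniformly within $2\bar\Delta$ of $N^{-1}\sum_i\rho_{f_i}$. By (2) and (3), $B(g)\ge B^*-8\bar\Delta$, and $g$ is $32\bar\Delta$-optimal.

Each of the at most $6Nm$ draws changes $\bar\Delta$ by at most $1/(Nm)$. For $m=\lceil C\Gamma/\varepsilon^2\rceil$ with $C$ large, the bounded differences inequality [9] gives $\mathbb P\{32\bar\Delta>\varepsilon\}\le e^{-N}$. Take $N=\lceil16\gamma^{-2}\log(12/\delta)\rceil$. By Lemma 1, each run is within $\gamma/2$ of the same $g_\infty$, except with probability $\delta/4$. A union bound proves (a).

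(b) Put $r=\lfloor\Gamma/2\rfloor$, and take $2r$ vertices $v_i^\pm$ shattered by $\mathcal C$. Let $\alpha=16\varepsilon\le\frac12$. Let $M\ge2$ be the largest even integer below $1/(1280\gamma)$, and let $H=\{\pm\frac1M,\pm\frac3M,\dots,\pm\frac{M-1}M\}$. For $h\in H^r$ and both groups, set
$$D_1^z(v_i^\pm)=\frac{1\pm\alpha h_i}{2r},\qquad D_k^z(v_i^\pm)=\frac{1\mp\alpha h_i}{2r}.$$
If $k=3$, let $D_2^z$ be uniform. Then $\mu=\nu$ is uniform. Put $x_i(f)=\rho_f(v_i^+)-\rho_f(v_i^-)$ and $\eta(v_i^\pm)=\pm h_i$. By (2), $\mathrm{AUC}(f)=\frac12\binom k2+(k-1)\alpha J_h(f)$, where
$$J_h(f)=\frac1r\sum_ih_ix_i(f)=\iint(\eta(v)-\eta(v'))\big(\pi_f(v,v')-\tfrac12\big)\,d\mu\,d\mu .$$

Some $f\in\mathcal F$ puts all vertices with $\eta>0$ above those with $\eta<0$. For this $f$, pairs of opposite signs contribute $\frac1{2r}\sum_i|h_i|$. Pairs of equal signs contribute at least $-\frac18$, because two independent copies of a $[0,1]$-valued variable differ by at most $\frac12$ on average. The mean of $|h_i|$ over $H$ is $\frac12$. Hence the average of $\sup_{\mathcal F}J_h$ over $h$ is at least $\frac18$.

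Condition on the first run. For each $h$, this gives an $\varepsilon$-optimal $f_h$ such that the output $f$ of a run satisfies $\mathbb P_h\{d(f,f_h)\le\gamma\}\ge\frac34$. Since $\varepsilon/\alpha=\frac1{16}$,
$$\operatorname{avg}_hJ_h(f_h)\ge\tfrac1{16}. \tag{5}$$
Define
$$e_i(h)=\mathbb E_h\big[\,|x_i(f)-x_i(f_h)|\;\mathbf 1\{d(f,f_h)\le\gamma\}\big].$$
Then $\frac1r\sum_ie_i(h)\le2\gamma$. By Markov's inequality, $|x_i(f)-x_i(f_h)|\le20e_i(h)$ has $\mathbb P_h$-probability at least $0.7$.

Suppose that all neighbors $h,h'$ in the grid give sample laws at total variation distance below $0.4$. The two events just described then intersect, so
$$|x_i(f_h)-x_i(f_{h'})|\le20\,(e_i(h)+e_i(h')).$$
On a grid line in direction $i$, the oscillation of $x_i(f_h)$ is thus at most $40M$ times the average of $e_i$ on that line. This also bounds the average of $h_ix_i(f_h)$ on the line, since $h_i$ has mean zero and $|h_i|\le1$. Therefore $\operatorname{avg}_hJ_h(f_h)\le80M\gamma<\frac1{16}$, contradicting (5).

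So some neighbors have total variation distance at least $0.4$. Only $4n$ draws have different laws under them, each with chi-square divergence at most $8\alpha^2/(M^2r)$. Pinsker's inequality gives $0.32\le32n\alpha^2/(M^2r)$, which proves (b). □

### B. ORDINARY FUNCTIONS UNDER THE RELAXATION

The relaxation fixes the scale of the scores, so it is meaningful to ask that the score values themselves be close.

*Theorem 2:* Let $k\in\{2,3\}$ and $\lambda=0$. For every VC-major class of dimension $\Gamma$, there is a deterministic learner with ordinary outputs and $n\le\Gamma\,(2/(\varepsilon\gamma\delta))^C$ that has the following property. Under every $D$, with probability at least $1-\delta$, the outputs $f,g$ of two runs satisfy
$$\int|f-g|\,d\mu\le\gamma,\qquad \min\{\mathrm{AUC}(f^\sigma),\mathrm{AUC}(g^\sigma)\}\ge\sup_{\mathcal F}\mathrm{AUC}-\varepsilon .$$
In particular, $d(f^\sigma,g^\sigma)\le\gamma$.

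*Proof of Theorem 2.* We average the ranks and then regress the rate on this average. Keep the notation of part (a) of the preceding proof. Choose $m\le C\Gamma/\varepsilon^2$ so that $\Delta:=\mathbb E\Delta_1\le\varepsilon/128$, and put $\tau=\varepsilon/160$. Define
$$\hat r(v)=\frac1N\sum_i\mathbb E_ug_i(v,u),\qquad r(v)=\mathbb E\hat r(v).$$
Both take values in $[0,1]$. By (4), $|r-\mathbb E\rho_{f_1}|\le\Delta$.

*Step 1: A nonrandom target.* On the Sobolev space $H^1[0,1]$, with $\|w\|^2=\int_0^1(w^2+w'^2)$, consider
$$J(w)=\tfrac12\int(w(r)-1)^2dP+\tfrac12\int(w(r)+1)^2dQ+\tau\|w\|^2 .$$
This functional is continuous and strongly convex, so it has a unique minimizer $w$. Truncation to $[-1,1]$ does not increase $J$, and $J(0)=1$. Hence $w$ belongs to
$$\mathcal W=\{w:\ |w|\le1,\ \|w\|\le\tau^{-1/2}\}.$$
Put $G=w(r)$, $f_\infty=G/\tau$ and $\eta=d(P-Q)/d(P+Q)$. The first-order condition is
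$$\int(\eta-G)\,\psi(r)\,d\nu=\tau\int_0^1(w\psi+w'\psi')\qquad(\psi\in H^1). \tag{6}$$

The rank function of $f_\infty^\sigma$ is $\Phi(G)$, where $\Phi(t)=\int\sigma((t-G)/\tau)\,d\nu$ is smooth, increasing and $[0,1]$-valued. For $\psi=\Phi\circ w$, the term $w'\psi'=\Phi'(w)w'^2$ is nonnegative. Using this $\psi$ in (6), and then $\psi(t)=t$, we get
$$\int(\eta-G)\Phi(G)\,d\nu\ge-\tau,\qquad \int(\eta-G)\,r\,d\nu\le3\tau. \tag{7}$$
For every ontology function $f$,
$$\int G(\rho_f-\tfrac12)\,d\nu=\tfrac12\iint(G(v)-G(v'))(\pi_f-\tfrac12)\,d\nu\,d\nu\le\tfrac14\iint|G(v)-G(v')|\,d\nu\,d\nu .$$
The function $f_\infty^\sigma$ attains this bound up to $\tau$, since $x\,\sigma(-x/\tau)\le\tau$ for $x\ge0$. Thus $\int G\Phi(G)\,d\nu\ge\int G\rho_f\,d\nu-\tau$ for all $f$. Take $f=f_1$, average, and use (7):
$$\int\eta\,\Phi(G)\,d\nu\ge\int Gr\,d\nu-\Delta-2\tau\ge\mathbb E\int\eta\rho_{f_1}d\nu-2\Delta-5\tau .$$
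Since $B(f)=2\int\eta\rho_f\,d\nu$, inequality (3) yields $B(f_\infty^\sigma)\ge B^*-8\Delta-10\tau$. So $f_\infty^\sigma$ is $\varepsilon/2$-optimal.

*Step 2: Estimation.* Define $\hat J$ like $J$, with $\hat r$ in place of $r$ and with $P,Q$ replaced by their empirical versions from a further sample of size $N$. Its minimizer $\hat w$ also lies in $\mathcal W$. The learner outputs $f=\hat w(\hat r)/\tau$.

For each member $w_0$ of $\mathcal W$, the functions $(w_0\pm1)^2$ have total variation at most $4\tau^{-1/2}$. They change by at most $4\sqrt{|t-t'|/\tau}$ between $t$ and $t'$. Also $\operatorname{Var}\hat r(v)\le1/N$. Together with (T2), these facts give
$$\mathbb E\sup_{\mathcal W}|\hat J-J|\le C\tau^{-1/2}N^{-1/4}.$$
Strong convexity gives $\tau\|\hat w-w\|^2\le2\sup_{\mathcal W}|\hat J-J|$. Moreover, $\|\hat w-w\|_\infty\le2\|\hat w-w\|$ and $|w(\hat r)-w(r)|\le\sqrt{|\hat r-r|/\tau}$. Therefore
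$$\mathbb E\int|f-f_\infty|\,d\nu\le C\tau^{-2}N^{-1/8}.$$

For a suitable $N\le(2/(\varepsilon\gamma\delta))^C$, Markov's inequality gives $\int|f-f_\infty|\,d\nu\le\min\{\varepsilon,\gamma\}/16$ with probability at least $1-\delta/2$. As $\sigma$ is $\frac14$-Lipschitz,
$$|\mathrm{AUC}(f^\sigma)-\mathrm{AUC}(f_\infty^\sigma)|\le2\int|f-f_\infty|\,d\nu .$$
Since $\mu\le2\nu$, a union bound over the two runs completes the proof. □

### C. FOUR RATES OR A POSITIVE PENALTY

*Theorem 3:* Suppose that $k\ge4$ or $\lambda>0$. There are a class $\mathcal F$ with $\Gamma\le3$ and a constant $C_0=C_0(k,\lambda)$ with the following property. For all $\varepsilon,\gamma$, every sample size and every learner with an $s$-bit seed, some $D$ satisfies
$$\mathbb P\{\text{the two runs }(\varepsilon,\gamma)\text{-agree}\}\le2^s\,(32\gamma+C_0\varepsilon^{1/3}).$$
If $k\ge4$, then $D$ can be chosen with $D_a^0=D_a^1$ for all $a$.

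We build distributions for which every good function must cut a circle at one point and sort along it. A fixed-point argument then finds a distribution that spreads the learner's cut around the circle.

*Proof of Theorem 3.* Let $V=\mathbb T\cup\{*\}$, where $\mathbb T=\mathbb R/\mathbb Z$. For $\varphi\in\mathbb T$, let $f_\varphi(*)=2$ and let $f_\varphi(x)$ be the fractional part of $x-\varphi$. Put $\mathcal F=\{f_\varphi\}$. Every nonempty level set consists of $*$ and a possibly empty arc, so $\Gamma\le3$.

*Step 1: The criterion as a skew form.* For $x,y\in\mathbb R^k$, let $\omega(x,y)=\sum_{a<b}(x_ay_b-x_by_a)$. For $\mathbf x=(x^0,x^1)$ and $\mathbf y=(y^0,y^1)$ in $\mathbb R^{2k}$, let
$$\Omega(\mathbf x,\mathbf y)=\tfrac14\omega(x^0+x^1,y^0+y^1)-\lambda\omega(x^0,y^0)+\lambda\omega(x^1,y^1).$$
View $D$ as an $\mathbb R^{2k}$-valued measure. By antisymmetry, the functional $L=\mathrm{AUC}-\lambda(\mathrm{AUC}^0-\mathrm{AUC}^1)$ satisfies
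$$R_\lambda(f)\le L(f)=\tfrac12\tbinom k2+\tfrac12\iint\big(\pi_f(v,v')-\tfrac12\big)\,\Omega(D(dv),D(dv')). \tag{8}$$

If $k\ge4$, put $E=\{\mathbf x:x^0=x^1\}$ and $\theta=0$. On $E$ the form equals $\omega$, whose leading $4\times4$ block has Pfaffian $1-1+1=1$.

If $k\le3$, then $\lambda>0$, and we put $E=\mathbb R^{2k}$ and $\theta=1/(1+4\lambda)$. The form vanishes within each rate. It pairs rates $1$ and $2$ through the matrix
$$\begin{pmatrix}\frac14-\lambda&\frac14\\ \frac14&\frac14+\lambda\end{pmatrix},$$
whose determinant is $-\lambda^2$. In both cases, $\Omega$ has rank at least four on $E$.

Let $\mathbf t\in E$ have entries $(1+\theta)/4$ and $(1-\theta)/4$ at the labels $(1,0)$ and $(1,1)$, and zeros elsewhere. Put $\mathbf w=\mathbf 1-\mathbf t$. Its entries are at least $\frac12$, and
$$\beta:=\Omega(\mathbf t,\mathbf w)=(k-1)\big(\tfrac14-\tfrac{\lambda\theta}2\big)>0 .$$
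By the rank bound, there are $\mathbf e_1,\mathbf e_2\in E$ that are $\Omega$-orthogonal to $\mathbf t$ and $\mathbf w$ and satisfy $\Omega(\mathbf e_2,\mathbf e_1)=1$.

For $\Psi\in C^1(\mathbb T)$ with $|\Psi'|\le1$, let $D_\Psi$ have mass $\mathbf t$ at $*$ and the following density on $\mathbb T$:
$$\mathbf p(x)=\mathbf w+\alpha(\mathbf e_1\cos2\pi x+\mathbf e_2\sin2\pi x)+\frac{\alpha^2\Psi'(x)}{4\beta}\,\mathbf t .$$
Its total mass is $\mathbf 1$. We have $\Omega(\mathbf t,\mathbf p(x))=\beta$ and
$$\Omega(\mathbf p(x),\mathbf p(x'))=\alpha^2\Big[\sin2\pi(x-x')+\frac{\Psi'(x)-\Psi'(x')}4\Big]. \tag{9}$$

When $k\ge4$, the two groups coincide. When $k\le3$, the gap $\mathrm{AUC}^0(f_\varphi)-\mathrm{AUC}^1(f_\varphi)$ is $(k-1)\theta/4+O(\alpha)$, uniformly in $\varphi$ and $\Psi$. Fix $\alpha=\alpha(k,\lambda)>0$ so small that this gap is nonnegative and all entries of $\mathbf p$ are at least $\frac14$. Then $D_\Psi$ is a valid collection of distributions, and $R_\lambda=L$ on $\mathcal F$.

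*Step 2: Every good function has a cut.* Let $f$ be any ontology function and let $X$ be uniform on $\mathbb T$. Let $U$ be the quantile of $f(X,u)$ in its own law, with ties broken independently and uniformly. Then $U$ is uniform on $(0,1)$. Let $(X',U')$ be an independent copy of $(X,U)$. Since $\mathbb E[\operatorname{sgn}(U-U')\mid X,U]=2U-1$, equations (8) and (9) give
$$L(f)=\tfrac12\tbinom k2+\beta\int_{\mathbb T}\big(\pi_f(*,x)-\tfrac12\big)dx+\frac{\alpha^2}4\Big(W(f)+\mathbb E[\Psi'(X)U]\Big), \tag{10}$$
where $W(f)=\mathbb E[\sin2\pi(X-X')\operatorname{sgn}(U-U')]$.

We bound $W$ as in Hurwitz's proof of the isoperimetric inequality [12]. In $L^2(-1,1)$,
$$\operatorname{sgn}y=2y+\sum_{j\ne0}\frac{e^{2\pi ijy}}{\pi ij}.$$
The linear term contributes nothing to $W$, because $\mathbb Ee^{2\pi iX}=0$. With $a_j=\mathbb Ee^{2\pi i(X-jU)}$, Bessel's inequality gives $\sum_j|a_j|^2\le1$. Hence
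$$W(f)=\sum_{j\ne0}\frac{|a_j|^2}{\pi j}\le\frac1\pi-\frac{1-|a_1|^2}{2\pi}.$$
Every member of $\mathcal F$ has $|a_1|=1$ and $W=1/\pi$.

Define the *cut* $\varphi=\varphi(f)$ by $a_1=|a_1|e^{2\pi i\varphi}$, with $\varphi=0$ if $a_1=0$. This definition does not involve $\Psi$. Let $Z$ be the distance on $\mathbb T$ between $U$ and $X-\varphi$, and put $h=(\mathbb EZ^2)^{1/3}\le1$. Then
$$1-|a_1|^2\ge1-|a_1|=\mathbb E(1-\cos2\pi Z)\ge8h^3,$$
so $W(f)\le1/\pi-h^3$.

Either $|U-f_\varphi(X)|=Z$, or $Z\ge\min\{f_\varphi(X),1-f_\varphi(X)\}$. For $h>0$, the second event has probability at most $2h+\mathbb P\{Z\ge h\}\le3h$. For $h=0$ it is null. Since $\mathbb EZ\le h$,
$$\mathbb E|U-f_\varphi(X)|\le4h. \tag{11}$$
Integration by parts gives $\mathbb E[\Psi'(X)f_\varphi(X)]=\Psi(\varphi)-\int\Psi$. The middle term of (10) is maximal for all members of $\mathcal F$. Consequently, every $\varepsilon$-optimal $f$ satisfies
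$$h^3-4h\|\Psi'\|_\infty+\max\Psi-\Psi(\varphi(f))\le4\varepsilon/\alpha^2. \tag{12}$$

*Step 3: Choosing the distribution.* Put $c_0=10^{-4}$, $N=\lfloor(c_0\alpha^2/(16\varepsilon))^{1/3}\rfloor$ and $C_0=36(16/(c_0\alpha^2))^{1/3}$. If $N=0$, the claimed bound exceeds one. Otherwise $18/N\le C_0\varepsilon^{1/3}$.

Let $I_j=[\frac{j-1}N,\frac jN)$. For a probability vector $q\in\mathbb R^N$, define
$$\Psi_q(x)=\frac{c_0}{N^3}\,\frac{q_j}{\max_lq_l}\,\sin^2(\pi Nx)\qquad(x\in I_j).$$
Then $\Psi_q\in C^1(\mathbb T)$, $\max\Psi_q=c_0/N^3$ and $\|\Psi_q'\|_\infty\le\pi c_0/N^2$. With $y=Nh$, inequality (12) implies
$$y^3-4\pi c_0y+c_0-N^3\Psi_q(\varphi(f))\le c_0/4 .$$
For $y\ge0$, we have $y^3-4\pi c_0y\ge-2(4\pi c_0/3)^{3/2}>-c_0/4$. So every $\varepsilon$-optimal $f$ has $\Psi_q(\varphi(f))>0$. Since $N^3\Psi_q\le c_0$, it also has $y\le1$. That is,
$$h\le1/N,\qquad\text{and}\qquad\varphi(f)\in I_j\ \text{for some }j\text{ with }q_j>0. \tag{13}$$

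Let $p_j(q)$ be the probability, including the choice of the seed, that the learner's cut lies in $I_j$ under $D_{\Psi_q}$. The sample law is continuous in $q$ in total variation, so $p(q)$ is continuous. As in [6], we use this continuity in a fixed-point argument. By Brouwer's theorem, some $q$ equals the Euclidean projection of $q-p(q)$ onto the simplex. Then $\langle p(q),q'-q\rangle\ge0$ for every $q'$ in the simplex. Thus $q$ is supported on the smallest entries of $p(q)$, and
$$p_j(q)\le1/N\quad\text{whenever }q_j>0. \tag{14}$$
Take $D=D_{\Psi_q}$.

*Step 4: The probability of agreement.* Suppose that the outputs $f,g$ agree, and let their cuts $\varphi,\varphi'$ be at distance $t\le\frac12$ on $\mathbb T$. The density of $\mu$ on $\mathbb T$ is at least $\frac14$, and $\int_{\mathbb T}\pi_f(x,x')dx'=\mathbb E[U\mid X=x]$. By (11) and (13),
$$t\le2t(1-t)=\int_{\mathbb T}|f_\varphi-f_{\varphi'}|\,dx\le16\,d(f,g)+\frac8N\le16\gamma+\frac8N .$$

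Condition on the seed and the first run. For agreement, the second cut must lie in one of at most $32\gamma N+18$ specified arcs $I_j$, each with $q_j>0$. By (14), each of these has conditional probability at most $2^s/N$. The probability of agreement is therefore at most $2^s(32\gamma+18/N)$. □

### D. AGREEMENT WITH A SHORT SHARED SEED

*Theorem 4:* Let $k\ge2$, $\lambda\ge0$ and $T=k(1+\lambda)/(\varepsilon\delta)$. For every VC-major class of dimension $\Gamma$, there is a learner with
$$s\le C\log T,\qquad n\le\Gamma\,T^C\gamma^{-2},$$
whose two runs $(\varepsilon,\gamma)$-agree with probability at least $1-\delta$ under every $D$.

The learner mixes predictions of the label and uses the seed only to choose a rule that turns predictions into scores. Step 2 below follows the boosting and simulated-label method of [13], [14]. Step 3 combines exponential shifts [15] with Newman's method for saving random bits [16].

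*Proof of Theorem 4.* Call a quantity *moderate* if it is at most $T^C$. Put $K=2k$. Let $\Sigma$ be the simplex of probability vectors on the labels, with vertices $e_l$. Let $\ell$ be a uniform label and let $X$ be drawn from its distribution, so that $X\sim\mu$.

For a real score $Y$ and a random label $\ell'$, define $\mathcal R(Y,\ell')$ by evaluating (1) for the identity function on $\mathbb R$, with the finite measures $K\,\mathbb P\{Y\in\cdot,\ \ell'=(a,z)\}$ in place of $D_a^z$. Then $R_\lambda(f)=\mathcal R(f(X,u),\ell)$. These measures have mass at most $K$. With $L=3K^4(1+2\lambda)$, the argument for (T3) shows that
$$\text{if every }\mathbb P\{Y>t,\ \ell'=l\}\text{ changes by at most }\kappa,\text{ then }\mathcal R\text{ changes by at most }L\kappa. \tag{15}$$

*Step 1: A finite family of rules.* Let $m=\lceil12L/\varepsilon\rceil$. A matrix $\theta\in\mathbb R^{m\times K}$ defines a rule that gives $p\in\Sigma$ the score $j\in\{1,\dots,m\}$ with probability
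$$\psi_\theta(j\mid p)\propto e^{\langle\theta_j,p\rangle}.$$
For a law $Q$ on $\Sigma$, draw $p\sim Q$. Given $p$, independently draw a label from $p$ and a score from this rule. Write $\mathrm{Val}_Q(\theta)$ for the resulting value of $\mathcal R$.

We claim that there is a finite set $\Theta$, with moderate $\log|\Theta|$ and entries of moderate absolute value, with the following property. For any $Q$ and any random pair $(p,Y)$ with $p\sim Q$, if $\ell'$ has conditional law $p$ given $(p,Y)$, then
$$\max_\Theta\mathrm{Val}_Q\ge\mathcal R(Y,\ell')-\varepsilon/4. \tag{16}$$

Replacing $Y$ by its randomized quantile $U$ does not change $\mathcal R$. Replacing $U$ by $J=\lceil mU\rceil$ affects a comparison with probability $1/m$, and so costs at most $L/m\le\varepsilon/12$. Now minimize over $\theta$ the function
$$\mathbb E\Big[\log\sum_je^{\langle\theta_j,p\rangle}-\langle\theta_J,p\rangle\Big]+\frac\tau2\|\theta\|_2^2 .$$
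The bracket is nonnegative, and the value at zero is $\log m$. So the minimizer has $\tau\|\theta\|_2^2\le2\log m$. Stationarity gives
$$\big|\mathbb E[\psi_\theta(j\mid p)\,p_l]-\mathbb P\{J=j,\ \ell'=l\}\big|=\tau|\theta_{jl}|\le\sqrt{2\tau\log m}.$$
Choose $\tau$ so that $Lm\sqrt{2\tau\log m}=\varepsilon/12$, and apply (15).

Finally, changing the entries of $\theta$ by at most $t$ changes $\psi_\theta(\cdot\mid p)$ by at most $2t$ in $\ell_1$. Rounding to a grid of mesh $\varepsilon/(24L)$ therefore costs at most $\varepsilon/12$. Since $1/\tau$ is moderate, this proves the claim.

*Step 2: Predicting the label.* Put $\beta=\varepsilon/(16Lm)$. Consider the tests $\phi(v,p)$ of the two forms
$$\pm\mathbf 1_S(v)\,e_l\quad(S\in\mathcal C),\qquad \pm\psi_\theta(j\mid p)\,e_l\quad(\theta\in\Theta).$$
For $g:V\to\Sigma$, define $\operatorname{cor}(g,\phi)=\mathbb E\langle\phi(X,g(X)),\,e_\ell-g(X)\rangle$.

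Start from a constant $g_1$ and perform $I=\lceil8/\beta^2\rceil$ rounds. In round $i$, choose $\phi_i$ to maximize the empirical correlation with $g_i$ on a fresh sample. Let $g_{i+1}(v)$ be the projection of $g_i(v)+\frac\beta2\phi_i(v,g_i(v))$ onto $\Sigma$.

The potential $\mathbb E\|e_\ell-g_i(X)\|_2^2$, with $g_i$ held fixed, lies in $[0,2]$. In round $i$ it decreases by at least $\beta\operatorname{cor}(g_i,\phi_i)-\beta^2/4$. Hence $I^{-1}\sum_i\operatorname{cor}(g_i,\phi_i)\le\beta/2$.

By (T1) and Hoeffding's inequality, a moderate multiple of $\Gamma$ samples per round makes the expected uniform error of the empirical correlations at most $\beta/4$. Therefore
$$\mathbb E\,\frac1I\sum_i\sup_\phi\operatorname{cor}(g_i,\phi)\le\beta .$$
Call the data used by these $I$ rounds a *batch*.

Let $p=g_i(X)$, for a fresh batch and a uniform $i\le I$. Its unconditional law $Q$ is nonrandom. Every test satisfies $|\mathbb E\langle\phi(X,p),e_\ell-p\rangle|\le\beta$. Let $h_\theta$ be the nonrandom ontology function whose score law at a vertex is obtained by producing a prediction in this way and applying $\psi_\theta$.

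Draw $\ell'$ from $p$. The first family of tests and (15) give $R_\lambda(f)\le\mathcal R(f(X),\ell')+L\beta$ for all $f\in\mathcal F$. The second family gives $R_\lambda(h_\theta)\ge\mathrm{Val}_Q(\theta)-Lm\beta$. With (16), we obtain
$$R_\lambda(h_\theta)\ge\sup_{\mathcal F}R_\lambda-\frac{3\varepsilon}8-\Big(\max_\Theta\mathrm{Val}_Q-\mathrm{Val}_Q(\theta)\Big). \tag{17}$$

*Step 3: A short list of perturbations.* Let $\xi\in\mathbb R^\Theta$ have independent exponential entries with mean $\tau'=\varepsilon/(8\log(8|\Theta|/\delta))$. Put $\zeta=\delta\tau'/32$. Call $\xi$ *good* for $y\in\mathbb R^\Theta$ if $\max\xi\le\varepsilon/8$ and the largest entry of $y+\xi$ exceeds all the others by more than $4\zeta$.

The first condition fails with probability at most $\delta/8$. By memorylessness, the probability that a given entry leads by more than $4\zeta$ is at least $e^{-4\zeta/\tau'}$ times the probability that it leads. Summing over the entries shows that the second condition fails with probability at most $\delta/8$.

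In this step only, let $Q$ range over all laws on $\Sigma$. Apply Hoeffding's inequality to the $mK|\Theta|$ expectations $\mathbb E[\psi_\theta(j\mid p)p_l]$, and use (15). For a moderate $M$, the empirical law $\hat Q$ of $M$ independent draws satisfies
$$\mathbb P\{\|\mathrm{Val}_{\hat Q}-\mathrm{Val}_Q\|_\infty\le\zeta/2\}\ge1-\delta/16. \tag{18}$$

The rules have moderate Lipschitz constants in $p$. Rounding the $M$ atoms to a grid in $\Sigma$ with moderate denominator thus changes $\mathrm{Val}_{\hat Q}$ by at most $\zeta/2$. It follows that the set of all vectors $\mathrm{Val}_Q$ has a $\zeta$-net $\mathcal Y$ with moderate $\log|\mathcal Y|$.

Let $s$ be the least integer with $2^s\ge8\delta^{-2}\log(2|\mathcal Y|)$, so that $s\le C\log T$. By Hoeffding's inequality and a union bound, there is a list of $2^s$ vectors $\xi$ such that, for every $y\in\mathcal Y$, a fraction at least $1-\delta/2$ of them is good. Fix this list and let the seed select an element.

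For every $Q$, the following then holds with probability at least $1-\delta/2$ over the seed. All vectors $y$ within $\zeta$ of $\mathrm{Val}_Q$ give the same unique maximizer $\theta$ of $y+\xi$, and
$$\mathrm{Val}_Q(\theta)\ge\max_\Theta\mathrm{Val}_Q-\varepsilon/8. \tag{19}$$

*Step 4: The learner.* Return to the law $Q$ of Step 2. Using $M$ batches, $M$ further vertices and private coins, the learner generates $M$ independent draws from $Q$. It chooses $\theta$ to maximize $\mathrm{Val}_{\hat Q}+\xi$. By (17)–(19), except with probability $5\delta/8$, both runs choose the same $\theta$ and $h_\theta$ is $\varepsilon/2$-optimal.

Put $t=\min\{\gamma/4,\ \varepsilon/(2L)\}$, and take $N=\lceil t^{-2}\log(24/\delta)\rceil$ further batches. Each batch defines an ontology function that applies $\psi_\theta$ to $g_i(v)$ for a uniform $i\le I$. The learner outputs the vertexwise mixture of these $N$ functions.

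Apply Lemma 1 conditionally on $\theta$, with $g_\infty=h_\theta$. In each run, $\int\kappa\,d\mu\le t$ except with probability $\delta/8$. The output is then within distance $\gamma/2$ of $h_\theta$. By (15), its criterion differs from that of $h_\theta$ by at most $\varepsilon/2$.

The total failure probability is below $\delta$. The sample size is a moderate multiple of $\Gamma\gamma^{-2}$. □

Combining the theorems gives the dichotomy. For each class, take the supremum, over seedless learners and sample sizes, of the agreement probability guaranteed under every $D$. Let $p^*(\varepsilon,\gamma)$ be the infimum of this value over VC-major classes. Let $s^*(\varepsilon,\gamma)$ be the least seed length with which agreement probability $3/4$ can be guaranteed for every such class.

*Corollary 1:* Fix $k\ge2$ and $\lambda\ge0$. If $k\le3$ and $\lambda=0$, then $p^*=1$ and $s^*=0$ for all $\varepsilon,\gamma$. Otherwise, for all sufficiently small $\varepsilon$ and all $\gamma\le\varepsilon^{1/3}$,
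$$\varepsilon^{C}\le p^*\le(32+C_0)\,\varepsilon^{1/3},\qquad \tfrac13\log_2\tfrac1\varepsilon-O_{k,\lambda}(1)\le s^*\le C\log\tfrac1\varepsilon .$$

*Proof of Corollary 1.* The first case is Theorem 1(a). Theorem 3 gives the upper bound on $p^*$ and the lower bound on $s^*$. Theorem 4 with $\delta=\frac14$ gives the upper bound on $s^*$. If each run of that learner draws its own seed, the two seeds coincide with probability $2^{-s}$ and are then uniform. Hence $p^*\ge\frac34\,2^{-s}\ge\varepsilon^C$. □

## IV. CONCLUSION AND DISCUSSION

We have determined when independent samples can be guaranteed to give close, near-optimal multi-dividing ontology functions. With at most three rates and no penalty, the criterion is linear in the rank function, so averaging on the rank scale succeeds. Otherwise the optimal rankings can form a circle, and no seedless learner can choose a point of it consistently.

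There are two consequences for the method of [1]. First, with two or three rates, the gap penalty itself creates the obstruction when the groups may differ. If the groups have the same distributions, the population penalty vanishes and the threshold is exactly four rates. Second, the logistic relaxation has the same dichotomy when its outputs are compared with $\sup_{\mathcal F}R_\lambda$. Theorem 2 gives the positive side, and Theorem 3 covers all outputs of the form $f^\sigma$.

The lower bounds are worst-case statements, and the hard distribution may depend on the learner and the sample size. The upper bounds concern samples and seed length, not running time. We have not determined the exact exponent of $\varepsilon$ in $p^*$, the optimal sample size in Theorem 2, or whether $p^*$ tends to zero as $\varepsilon\to0$ with $\gamma$ fixed.

## REFERENCES

[1] L. Zhu and G. Hua, "Theoretical perspective of multi-dividing ontology learning trick in two-sample setting," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3041659.

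[2] R. Vogel, A. Bellet, and S. Clémençon, "Learning fair scoring functions: Bipartite ranking under ROC-based fairness constraints," in *Proc. AISTATS*, 2021, arXiv:2002.08159.

[3] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

[4] M. Bun *et al.*, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *Proc. STOC*, 2023.

[5] M. Hopkins, R. Impagliazzo, and C. Ye, "Approximate replicability in learning," arXiv preprint, 2025.

[6] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. FOCS*, 2023.

[7] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," in *Proc. NeurIPS*, 2023.

[8] J. A. Soloff, R. F. Barber, and R. Willett, "Bagging provides assumption-free stability," *J. Mach. Learn. Res.*, vol. 25, 2024.

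[9] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford, U.K.: Oxford Univ. Press, 2013.

[10] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[11] K. Uematsu and Y. Lee, "Statistical optimality in multipartite ranking and ordinal regression," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 5, pp. 1080–1094, 2015.

[12] A. Hurwitz, "Sur quelques applications géométriques des séries de Fourier," *Ann. Sci. École Norm. Sup.*, vol. 19, pp. 357–408, 1902.

[13] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

[14] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder, "Loss minimization through the lens of outcome indistinguishability," in *Proc. ITCS*, 2023.

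[15] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.

[16] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, pp. 67–71, 1991.
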